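# AN ASYMPTOTICALLY SHARP LOWER BOUND FOR PCA OF GAUSSIAN DATA BY THE OPERATOR NORM MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruce proposed a robust form of principal component analysis (PCA) based on the geometric median of the matrices $x_ix_i^T$, and computed this median in the operator norm. We show that for centered Gaussian data of effective rank $r\ge5$ the result is exactly a multiple of the identity, both in the population and almost surely in all large samples. We then allow the matrices to be averaged in blocks of size $b$ before the median is taken. For every $\varepsilon>0$ and all large $r$, the same collapse occurs whenever $b\le(1-\varepsilon)r$, whatever the spectrum and the dimension. The constant $1$ is sharp: if $1<r\le b-1$, there are covariance matrices for which no median is a multiple of the identity. When $b/r$ is below an absolute constant, a number of blocks proportional to the dimension already produces the collapse with high probability.

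## 1. Background

Given centered data in $\mathbb R^d$, PCA finds the eigenvectors of the average of the matrices $x_ix_i^T$. Since one outlier can ruin an average, Bruce [1] suggested using the geometric median of these matrices, called the median covariance matrix. The definition in [1] leaves the matrix norm open. The accompanying program uses MatLab's default, the operator norm, which is also the usual norm for controlling eigenvectors. Both experiments in [1] are planar, and the paper hopes that a faster program will make the method useful in high dimensions. We show that in this norm there is an obstruction unrelated to speed.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A multiple of the identity is called *scalar*.

**Definition 1.** *A median of a random symmetric matrix $Y$ with $\mathbb E\|Y\|<\infty$ is a symmetric matrix $M$ minimizing $F(M)=\mathbb E\|Y-M\|$. A median of a finite data set is a median of its empirical distribution.*

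Our main example is a block covariance matrix. Let $\Sigma\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and effective rank $r=\operatorname{tr}\Sigma/\lambda_1$. Let $X$ be the $d\times b$ matrix with independent $N(0,\Sigma)$ columns $x_1,\dots,x_b$, and put
$$Y=\tfrac1b XX^T. \tag{1}$$
For $b=1$, the median of independent copies $Y_1,\dots,Y_N$ is the median covariance matrix with known center. For $b>1$ it is a median-of-means estimator.

**Definition 2.** *The median collapses if every median of $Y$ is scalar and, almost surely, every median of $Y_1,\dots,Y_N$ is scalar for all sufficiently large $N$.*

Most earlier work uses the Frobenius norm. That version was studied by Kraus and Panaretos [2] and by Cardot and Godichon-Baggioni [3] for $b=1$, and by Minsker [4] for blocks. Medians in other matrix norms appear in image processing [5].

For the operator norm, upper bounds are known. Koltchinskii and Lounici [6] proved that $\mathbb E\|Y-\Sigma\|\le C\|\Sigma\|\sqrt{r/b}$ when $b\ge r$. Minsker's theorem for Banach spaces [4, Theorem 3.1] transfers this error bound to the median of $Y_1,\dots,Y_N$ with high probability. This leaves open whether many blocks of size $b<r$ can reveal the principal components.

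The closest threshold phenomenon we know of is due to Virta, Radojicic and Voutilainen [7]. They study a different, vector valued estimator. Whether it identifies the first component depends on the top eigenvalue of the spatial sign covariance matrix, which also appears in our Section 3.

We prove the following for the model (1).

- If $b=1$ and $r\ge5$, the median collapses (Corollary 2.2).
- If $b\le(1-\varepsilon)r$ and $r\ge r_0(\varepsilon)$, the median collapses (Theorem 3). This is our main result, and Theorem 4 shows that its constant is sharp.
- If $b\le cr$, then $N\ge Cd$ blocks suffice with high probability, even after $cN$ of them are altered (Theorem 6).

## 2. Scalar Medians

The Euclidean median is characterized by a vanishing gradient. The operator norm is not differentiable at the matrices we need, so we begin by finding a substitute.

Let $Y\succeq0$ be almost surely singular, with $\mathbb E\|Y\|<\infty$. Let $u$ be a unit eigenvector for its largest eigenvalue, and let $K=\ker Y$. Let $m$ be a median of the real variable $\|Y\|$. Put $\sigma=1$ when $\|Y\|>m$ and $\sigma=0$ when $\|Y\|<m$. On ties give $\sigma$ a constant value in $[0,1]$, chosen so that $\mathbb E\sigma=1/2$. The averages over the larger and smaller halves of the distribution are
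$$\mathbb E_+\xi=2\,\mathbb E[\sigma\xi],\qquad \mathbb E_-\xi=2\,\mathbb E[(1-\sigma)\xi].$$
For symmetric $D$ define
$$\nu(D)=\min_{w\in K,\ |w|=1}\langle Dw,w\rangle,\qquad \Phi(D)=\mathbb E_+\langle Du,u\rangle-\mathbb E_-\nu(D).$$
The function $\Phi$ is convex, positively homogeneous, $2$-Lipschitz, and unchanged when a scalar matrix is added to $D$. We call $\Phi$ *positive* if $\Phi(D)>0$ for every non-scalar $D$. It is enough to check this for singular $D\succeq0$ with $D\ne0$.

**Theorem 1.** *(a) If $\Phi$ is positive, then every median of $Y$ is scalar.*

*(b) Suppose that $\|Y\|$ has no atoms and the largest eigenvalue of $Y$ is almost surely simple. If $\Phi(D)<0$ for some $D$, then no median of $Y$ is scalar.*

*Proof.* Let $M_0=\frac m2I$. Since $Y$ is singular,
$$\|Y-M_0\|=\max\left(\|Y\|-\tfrac m2,\tfrac m2\right)=\sigma\left(\|Y\|-\tfrac m2\right)+(1-\sigma)\tfrac m2 .$$
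Testing the quadratic form on $u$ and on $K$ gives
$$\|Y-M_0+D\|\ge\|Y\|-\tfrac m2+\langle Du,u\rangle,\qquad \|Y-M_0+D\|\ge\tfrac m2-\nu(D).$$
Combining these with weights $\sigma$ and $1-\sigma$, we get
$$F(M_0-D)\ge F(M_0)+\tfrac12\Phi(D).$$
This proves (a). It also shows that $M_0$ always minimizes $F$ among scalar matrices.

For (b), first order perturbation of the extreme eigenvalues shows that the right derivative of $\|Y-M_0+tD\|$ at $t=0$ is $\langle Du,u\rangle$ if $\|Y\|>m$, and $-\nu(D)$ if $\|Y\|<m$. By dominated convergence, $F(M_0-tD)$ has right derivative $\Phi(D)/2<0$. So $M_0$ is not a median, and neither is any other scalar matrix. □

**Corollary 1.1.** *If $\Phi$ is positive and $\|Y\|$ has no atoms, then the median collapses.*

*Proof.* Let $\sigma_{N,k}$ and $\Phi_N$ be the weights and the function belonging to the data set $Y_1,\dots,Y_N$. Let $\sigma_k=\mathbf 1\{\|Y_k\|>m\}$. Both families of weights come from thresholding $\|Y_k\|$, so almost surely
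$$\sum_k|\sigma_{N,k}-\sigma_k|=\Big|\frac N2-\sum_k\sigma_k\Big|=o(N).$$
By the law of large numbers and the Lipschitz property, $\Phi_N\to\Phi$ uniformly on the compact set $\{\operatorname{tr}D=0,\ \|D\|=1\}$. Hence $\Phi_N$ is eventually positive, and Theorem 1(a) applies. □

**Corollary 1.2.** *In the model (1), let $\Sigma$ be diagonal and $b\le d-2$. If $\Phi(D)>0$ for all nonzero singular diagonal $D\succeq0$, then the median collapses.*

*Proof.* Changing the signs of coordinates preserves $\Phi$, so convexity gives $\Phi(D)\ge\Phi(\operatorname{diag}D)$. It therefore remains to consider $D\ne0$ with zero diagonal.

Let $P_K$ be the orthogonal projection onto $K$. By symmetry, $\mathbb E_+uu^T$ and $\mathbb E_-P_K$ are diagonal. Hence
$$\Phi(D)=\mathbb E_-\left[\frac{\operatorname{tr}(DP_K)}{d-b}-\nu(D)\right].$$
The integrand is positive unless the compression of $D$ to $K$ is scalar. That is an algebraic condition on $X$, and it fails when $K$ contains two eigenvectors of $D$ with different eigenvalues. So it has probability zero. Thus $\Phi$ is positive, and Corollary 1.1 applies. □

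## 3. The Median Covariance Matrix

We now take $Y=xx^T$ in dimension $d\ge2$. Here $x$ is any random vector with $\mathbb E|x|^2<\infty$ that is almost surely nonzero and is not confined to a proper subspace. This includes finite data sets.

We have $u=x/|x|$ and $K=u^\perp$. Put $S_\pm=\mathbb E_\pm uu^T$. The average $S=\frac12(S_++S_-)$ is the spatial sign covariance matrix.

For a unit vector $e$ we have $\Phi(-ee^T)=1-2\langle Se,e\rangle$. So if $|x|$ has no atoms, a scalar median requires $\|S\|\le1/2$. In the plane this forces $S=I/2$, which explains why planar experiments do not show the collapse. From dimension three on there is much more room.

**Theorem 2.** *Suppose that some positive function $\omega=\omega(x)$ satisfies*
$$\mathbb E_-[\omega\,uu^T]\preceq S_+\qquad\text{and}\qquad 2S+\mathbb E_-\left[\frac{uu^T}{4\omega}\right]\prec I. \tag{2}$$
*Then $\Phi$ is positive, and so every median of $xx^T$ is scalar.*

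*Proof.* Let $D\succeq0$ be nonzero, with $De=0$ for a unit vector $e$. Let $\delta$ be its second smallest eigenvalue. Then
$$D=\delta(I-ee^T)+D',\qquad D'\succeq0,\qquad D'e=0.$$
Since $u^\perp$ meets the span of the two lowest eigenvectors, $0\le\nu(D)\le\delta$.

Suppose first that $\delta=0$. By the first condition in (2), a null vector of $S_+$ would be almost surely orthogonal to $x$. So $S_+\succ0$, and $\Phi(D)=\operatorname{tr}(DS_+)>0$.

Now let $\delta>0$. Write $\pm u=\sqrt t\,e+\sqrt{1-t}\,f$ with $f\perp e$ a unit vector. The vector $\sqrt{1-t}\,e-\sqrt t\,f$ lies in $K$, so $\nu(D)\le\delta t+t\langle D'f,f\rangle$. Since $\langle D'u,u\rangle=(1-t)\langle D'f,f\rangle$, we obtain
$$\nu(D)-\delta t\le\min\big(\delta(1-t),\,t\langle D'f,f\rangle\big)\le\sqrt{\delta t\langle D'u,u\rangle}\le\omega\langle D'u,u\rangle+\frac{\delta t}{4\omega}.$$
Consequently
$$\Phi(D)\ge\delta\left(1-2\,\mathbb Et-\mathbb E_-\frac t{4\omega}\right)+\operatorname{tr}\Big(D'\big(S_+-\mathbb E_-[\omega\,uu^T]\big)\Big).$$
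As $t=\langle u,e\rangle^2$, this is positive by (2). □

**Corollary 2.1.** *If $|x|$ is independent of $u$ and $\|S\|<4/9$, then every median of $xx^T$ is scalar. The constant $4/9$ cannot be increased, even in $\mathbb R^3$.*

*Proof.* Here $S_+=S_-=S$, so we can take $\omega=1$.

For sharpness, fix $p\in(2/3,1)$. Let $u$ equal each of $(\sqrt{2/3},0,\pm\sqrt{1/3})$ with probability $p/2$, and $(0,1,0)$ otherwise. Let $|x|$ be independent and uniform on $[1,2]$. Then $\|S\|=2p/3$. For $D=\operatorname{diag}(0,1,3/2)$ we find
$$\Phi(D)=p\left(\tfrac12-1\right)+(1-p)(1-0)=1-\tfrac{3p}2<0.$$
Now apply Theorem 1(b) and let $p\downarrow2/3$. □

For a Gaussian vector the length and the direction are usually dependent, and we need a nonconstant weight.

**Corollary 2.2.** *In the model (1) with $b=1$, the median collapses whenever $r\ge5$.*

*Proof.* We may assume that $\Sigma$ is diagonal with trace $1$, so that $\lambda_i\le1/5$. Let $\xi_i$ be the coordinates of $x$, let $Q=|x|^2$, and take $\omega=Q/3$. All matrices in (2) are then diagonal.

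Let $\chi$ be an independent $\chi^2_2$ variable. Weighting the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density. So $\mathbb E[\xi_i^2h(Q)]=\lambda_i\,\mathbb Eh(Q+\lambda_i\chi)$ for every $h\ge0$. This identity and Jensen's inequality give
$$\mathbb E_-[\omega u_i^2]=\tfrac23\lambda_i\,\mathbb P(Q+\lambda_i\chi\le m)\le\frac{\lambda_i}3,\qquad 
\mathbb E_+u_i^2\ge\lambda_i\,\mathbb E_+\frac1{Q+\lambda_i\chi}\ge\frac{\lambda_i}{\mathbb E_+Q+2\lambda_i}.$$
Also $\mathbb E_+Q=1+\mathbb E[(2\sigma-1)(Q-1)]\le1+\sqrt{\operatorname{Var}Q}<2$. This proves the first condition in (2).

For the second we use an integral representation, as in [8]. For $s\ge0$, concavity of $\lambda\mapsto\log(1+2s\lambda)$ gives
$$\mathbb E[\xi_i^2e^{-sQ}]=\frac{\lambda_i}{1+2s\lambda_i}\prod_j(1+2s\lambda_j)^{-1/2}\le\frac15\left(1+\frac{2s}5\right)^{-7/2}.$$
Integrating against $ds$ and against $s\,ds$ yields $\mathbb E[\xi_i^2/Q]\le1/5$ and $\mathbb E[\xi_i^2/Q^2]\le1/3$. So the diagonal entries on the left of the second condition are at most $\frac25+\frac34\cdot\frac23=\frac9{10}$. Theorem 2 and Corollary 1.1 finish the proof. □

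## 4. Blocks and the Effective Rank

We next ask how large the blocks must be for the median to escape the scalar matrices. By Theorem 1, we have to compare the top eigenvector of $XX^T$ with the best vector in its kernel. We will describe both through
$$\alpha(w)=\langle x,w\rangle,\qquad \beta(w)=\sqrt{b\langle\Sigma w,w\rangle},$$
where $x\sim N(0,\Sigma)$ is independent of $X$. Lemma 1 will show that $|\alpha|$ is essentially at most $\beta$ on a quadratic cone that stays away from the kernel. Lemma 2 will show that the top eigenvector avoids every such set when $b\le(1-\varepsilon)r$.

Through the proof of Theorem 3 we work along a sequence of models with
$$\operatorname{tr}\Sigma\le1,\qquad b\|\Sigma\|\le1,\qquad\|\Sigma\|\to0.$$
The dimension is arbitrary. We write $o_P(1)$ for a random variable tending to zero in probability, and we call an event *likely* if its probability tends to $1$. Put $s_{\min}(X)=\min_{|s|=1}|Xs|$. We use three standard facts [9, 10].

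**(F1)** An $O(1)$-Lipschitz function of $X$ in the operator norm, or of $x$, has variance $O(\|\Sigma\|)$. By Lipschitz extension, a function that is $O(1)$-Lipschitz on a likely set equals a deterministic number plus $o_P(1)$.

**(F2)** If $B$ is symmetric and $\|B\|=O(1)$, then $\langle Bx,x\rangle=\operatorname{tr}(B\Sigma)+o_P(1)$. Indeed, the variance is at most $2\|B\|^2\|\Sigma\|$.

**(F3)** For every nonempty compact subset $\Omega$ of the unit sphere,
$$\mathbb E\max_{w\in\Omega}|X^Tw|\le\mathbb E\max_\Omega(\alpha+\beta)+\sqrt{2\|\Sigma\|},\qquad \mathbb E\,s_{\min}(X)\ge\mathbb E|x|-(\sqrt b+1)\sqrt{\|\Sigma\|}.$$

The bounds in (F3) come from the Slepian and Gordon comparisons of $\langle Zs,y\rangle+\gamma|y|$ with $\langle g,y\rangle+|y|\langle h,s\rangle$. Here $y=\Sigma^{1/2}w$, $|s|=1$, and $Z,\gamma,g,h$ are independent and standard Gaussian. By (F1), both bounds also hold without the expectations, up to $o_P(1)$. In particular $\|X\|\le3$ is likely.

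These comparisons keep eigenvalues inside an interval. We also need estimates in the opposite direction. We obtain them from a dimension-free form of the classical leave-one-out argument for resolvents [11].

**Lemma 1.** *Fix $\eta>0$ and $L\in\{-1\}\cup(0,\infty)$. Let $M$ be deterministic and symmetric with $\|M\|=O(1)$, and suppose that $M+LXX^T\succeq2\eta I$ is likely. Then there are numbers $0\le T=O(1)$, with $1+LT$ eventually bounded below by a positive constant, such that uniformly over $|w|\le2$,*
$$\alpha(w)^2\le T\langle Mw,w\rangle+\frac{LT}{1+LT}\,\beta(w)^2+o_P(1).$$

*Proof.* Let $W=M+LXX^T$ and $W_1=W-Lx_1x_1^T$. The matrix $W_1$ is independent of $x_1$. Testing $W$ on a lowest eigenvector of $W_1$ gives $\lambda_{\min}(W)\le\lambda_{\min}(W_1)+o_P(1)$. Hence $W_1\succeq\eta I$ is likely.

Put $R=W^{-1}$ on the event $\{W\succeq\eta I,\ \|X\|\le3\}$, and $R=0$ elsewhere. Define $R_1$ in the same way from $W_1$ and the last $b-1$ columns. Both events are likely. Put
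$$T=\mathbb E\operatorname{tr}(R_1\Sigma),\qquad q=\langle R_1x_1,x_1\rangle.$$
The function $\operatorname{tr}(R_1\Sigma)$ is bounded, and it is $O(1)$-Lipschitz on its defining event. So (F1), together with (F2) applied conditionally on $R_1$, gives $q=T+o_P(1)$.

When both events hold,
$$R_1-R=LRx_1x_1^TR_1,\qquad R_1x_1=(1+Lq)Rx_1. \tag{3}$$
For $L=-1$ this gives $1-q=(1+\langle Rx_1,x_1\rangle)^{-1}\ge(1+9/\eta)^{-1}$. This proves the lower bound on $1+LT$, which is obvious for $L>0$.

Take any deterministic unit vectors $v,v'$, and put
$$U=\sqrt b\,\langle Rx_1,v\rangle,\qquad U_1=\sqrt b\,\langle R_1x_1,v\rangle,\qquad U'=\sqrt b\,\langle x_1,v'\rangle .$$
The columns are exchangeable, so $\mathbb EU^2=\mathbb E|X^TRv|^2\le9/\eta^2$. Also $\mathbb EU_1^2\le1/\eta^2$, and $U'$ is Gaussian with variance at most $1$.

By (3), $U_1-(1+LT)U=o_P(1)$. Its product with $U'$ is $o_P(1)$ and bounded in $L^{4/3}$, so the mean of this product tends to zero. Since $v,v'$ were arbitrary, we have in operator norm
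$$(1+LT)\,\mathbb E[RXX^T]=\mathbb E[R_1]\,b\Sigma+o(1).$$
Next, $\langle x_1,R_1v'\rangle=o_P(1)$. So the first identity in (3) shows that the bounded variable $\langle(R_1-R)v',v\rangle$ is $o_P(1)$. Hence $\mathbb ER_1=\bar R+o(1)$, where $\bar R=\mathbb ER$. Substituting into $\mathbb E[RW]=I+o(1)$, we get
$$\bar RB=I+o(1),\qquad\text{where } B=M+\frac{L}{1+LT}\,b\Sigma .$$

Thus $\bar R\succeq0$ is eventually invertible. The symmetric matrix $\bar R^{1/2}B\bar R^{1/2}$ is similar to $\bar RB$, so its eigenvalues are close to $1$. Therefore $B\succ0$. Moreover $B^{-1}=\bar R+o(1)$, so (F2) gives $\langle B^{-1}x,x\rangle=T+o_P(1)$. The lemma now follows from $\alpha(w)^2\le\langle B^{-1}x,x\rangle\langle Bw,w\rangle$ and $\|B\|=O(1)$. □

The next lemma is the source of the constant $1$.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$, and suppose that $\operatorname{tr}\Sigma=1$ and $b\|\Sigma\|\le1-\varepsilon$. Let $\Omega$ be a deterministic compact subset of the unit sphere. If it is likely that $\alpha^2\le\beta^2+\varepsilon/2$ on all of $\Omega$, then $u\notin\Omega$ is likely.*

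*Proof.* We may assume that $\Omega$ is nonempty. Let $f=\alpha+\beta$, and let $f_*$ be its maximum on the unit sphere. We first show that
$$f_*\le\|X\|+o_P(1). \tag{4}$$
Fix $\eta>0$ and put $z=(\mathbb E\|X\|)^2+3\eta$. By (F1), Lemma 1 applies with $M=zI$ and $L=-1$. On the unit sphere it gives
$$\alpha^2+\frac T{1-T}\beta^2\le Tz+o_P(1).$$
Evaluating at $x/|x|$ shows that $T\ge1/z-o(1)$. So we may divide by $T$, and Cauchy–Schwarz gives
$$f^2\le\frac{\alpha^2}T+\frac{\beta^2}{1-T}\le z+o_P(1).$$
Since $\eta$ was arbitrary, (4) follows.

Now take $w\in\Omega$ and put $y=b\Sigma w/\beta(w)$. Then $|y|^2\le1-\varepsilon$ and $\langle y,w\rangle=\beta(w)$. Also $\langle y,v\rangle\le\beta(v)$ for all $v$, so $f_*\ge|x+y|$.

Let $x_\perp,y_\perp$ be the components of $x,y$ orthogonal to $w$. Since $|x|^2=1+o_P(1)$, it is likely that $|x|\le2$ and that for all $w\in\Omega$,
$$|x_\perp|^2-|y_\perp|^2=|x|^2-|y|^2-\alpha(w)^2+\beta(w)^2\ge\varepsilon/3 .$$
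On this event $|x_\perp+y_\perp|\ge|x_\perp|-|y_\perp|\ge\varepsilon/9$, and so
$$f_*^2\ge|x+y|^2\ge f(w)^2+\varepsilon^2/81.$$
As $f_*\le3$, we get $\max_\Omega f\le f_*-\varepsilon^2/486$. By (F3) and (4),
$$\max_{w\in\Omega}|X^Tw|\le\|X\|-\varepsilon^2/486+o_P(1).$$
Since $|X^Tu|=\|X\|$, the lemma follows. □

We also need to know that the top eigenvector does not neglect any coordinate.

**Lemma 3.** *If $\Sigma$ is diagonal, then eventually $\mathbb E_+u_i^2\ge\lambda_i/360$ for all $i$.*

*Proof.* Let $\rho\in\mathbb R^b$ be row $i$ of $X$. Let $s$ and $s'$ be top unit eigenvectors of $X^TX$ and $X^TX-\rho\rho^T$. Comparing the two maximization problems gives $\langle\rho,s\rangle^2\ge\langle\rho,s'\rangle^2$. Since $s'$ is independent of $\rho$, the right side equals $\lambda_i\gamma^2$ with $\gamma$ standard normal.

As $u=\pm Xs/\|X\|$, we get $u_i^2\ge\lambda_i\gamma^2/\|X\|^2$. The event $\{\sigma=1,\ \|X\|\le3,\ |\gamma|\ge1/4\}$ eventually has probability at least $\frac12-\frac1{10}-\frac15=\frac15$. On this event $u_i^2\ge\lambda_i/144$. □

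We can now prove the lower bound on the block size.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a number $r_0(\varepsilon)$ with the following property. In the model (1), in any dimension, the median collapses whenever $r\ge r_0(\varepsilon)$ and $b\le(1-\varepsilon)r$.*

*Proof.* We may assume that $\Sigma$ is diagonal with trace $1$, so that $\|\Sigma\|=1/r$. For large $r$ we have $d-b\ge\varepsilon r\ge2$. If the theorem fails, Corollary 1.2 gives a sequence of models with $r\to\infty$ and nonzero matrices $D=\operatorname{diag}(D_i)\succeq0$ such that $\Phi(D)\le0$ and $De=0$ for some coordinate vector $e$.

We first truncate $D$. Put $\kappa=\varepsilon/10$, and let $\delta\ge0$ be the smallest number with $\sum_{D_i>\delta}\lambda_i\le\kappa^2$. Then $\sum_{D_i\ge\delta}\lambda_i\ge\kappa^2$. Let $V$ be the span of the coordinates with $D_i\le\delta$, and let $P$ be the projection onto $V$. Since $\dim V\ge(1-\kappa^2)r>b$, we always have $K\cap V\ne\{0\}$. Hence $0\le\nu(D)\le\delta$.

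If $\delta=0$, Lemma 3 gives $\Phi(D)>0$. So we may rescale $D$ to make $\delta=1$. Put $A=\operatorname{diag}(\min(D_i,1))$. By Lemma 3,
$$\mathbb E_+\langle Du,u\rangle\ge h:=\mathbb E_+\langle Au,u\rangle\ge\kappa^2/360. \tag{5}$$

Next we replace the constraint $w\in K$ by a penalty. Fix $\eta=\kappa^4/6000$ and $L=36/(\eta\varepsilon^2)$, and put
$$\ell=\min_{w\in V,\ |w|=1}\big(\langle Aw,w\rangle+L|X^Tw|^2\big)\in[0,1].$$
By (F3) applied in $V$, we have $s_{\min}(PX)\ge\sqrt{1-\kappa^2}-\sqrt{1-\varepsilon}-o_P(1)$. So $s_{\min}(PX)\ge\varepsilon/4$ is likely. On that event, split a unit vector $w\in V$ orthogonally as $w_0+w_1$, with $w_0\in K\cap V$ and $w_1$ in the range of $PX$. Since $A=D$ on $V$,
$$\langle Aw,w\rangle+L|X^Tw|^2\ge\nu(D)-3|w_1|+\frac{L\varepsilon^2}{16}|w_1|^2\ge\nu(D)-\eta .$$
By (F1), $\ell=\ell_0+o_P(1)$ for deterministic $\ell_0\in[0,1]$. Putting $a=\ell_0-3\eta$ and using $\nu(D)\le1$, we conclude that
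$$\mathbb E_-\nu(D)\le a+4\eta+o(1). \tag{6}$$

Lemma 1 now applies in the space $V$, with $PX$, $Px$ and $M=A-aI$. It shows that
$$|\alpha(w')|\le\beta(w')+o_P(1) \tag{7}$$
uniformly over all $w'\in V$ with $|w'|\le2$ and $\langle Aw',w'\rangle\le a|w'|^2$.

Finally we use the null vector $e$ to gain a fixed factor. Let
$$\Omega=\{w:\ |w|=1,\ \langle Aw,w\rangle\le(1+\kappa^2)a\}.$$
If $\Omega$ is nonempty, then $0\le a\le1$. For $w\in\Omega$ put $p=|w-Pw|^2$ and $w'=Pw\pm\kappa e$, where the sign is that of $\langle w,e\rangle$. Then $w'\in V$ and $1-p+\kappa^2\le|w'|^2\le4$. Since $Ae=0$ and $A=I$ on $V^\perp$,
$$\langle Aw',w'\rangle=\langle Aw,w\rangle-p\le a(1+\kappa^2-p)\le a|w'|^2 .$$
So (7) applies to $w'$.

Because $\Sigma$ is diagonal, $\beta(w')\le\beta(w)+\kappa$. Also $|x-Px|\le\kappa+o_P(1)$ and $\langle x,e\rangle=o_P(1)$. Therefore, uniformly on $\Omega$,
$$|\alpha(w)|\le\beta(w)+2\kappa+o_P(1).$$
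Since $\beta(w)\le1$ and $4\kappa+4\kappa^2<\varepsilon/2$, Lemma 2 shows that $u\notin\Omega$ is likely. Thus $h\ge(1+\kappa^2)a-o(1)$. Together with (5) and (6), this gives
$$\Phi(D)\ge\frac{\kappa^2h}{1+\kappa^2}-4\eta-o(1)\ge\frac{\kappa^4}{720}-\frac{\kappa^4}{1500}-o(1).$$
The right side is eventually positive, which is a contradiction. □

One large eigenvalue above many small ones shows that the threshold is in the right place.

**Theorem 4.** *Let $b\ge3$ and $1<r\le b-1$. For every sufficiently large $d$ there is a $d\times d$ matrix $\Sigma\succ0$ of effective rank $r$ for which no median of (1) is scalar.*

*Proof.* Take $\Sigma=\operatorname{diag}\big(1,\frac{r-1}{d-1},\dots,\frac{r-1}{d-1}\big)$, and let $d\to\infty$ with $b$ and $r$ fixed. Let $\rho$ be the first row of $X$. By the law of large numbers,
$$X^TX=\rho\rho^T+(r-1)I+o_P(1).$$
Put $t=|\rho|^2/(|\rho|^2+r-1)$. It follows that both $u_1^2$ and $1-|P_Ke_1|^2=\rho^T(X^TX)^{-1}\rho$ equal $t+o_P(1)$. These variables are bounded, so
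$$\Phi(-e_1e_1^T)=\mathbb E_-|P_Ke_1|^2-\mathbb E_+u_1^2\longrightarrow1-2\,\mathbb Et .$$
Now $t$ is a strictly convex function of $|\rho|^{-2}$, whose mean is $1/(b-2)$. By Jensen's inequality,
$$\mathbb Et>\Big(1+\frac{r-1}{b-2}\Big)^{-1}\ge\frac12.$$
Theorem 1(b) completes the proof. □

These theorems locate the threshold up to a factor $1+o(1)$. We expect the following exact form, which we have not proved.

**Conjecture 5.** *In the model (1), the median collapses whenever $r>b+1$.*

## 5. Applications to PCA

When every median of $Y_1,\dots,Y_N$ is scalar and the $Y_k$ are singular, the medians are exactly the matrices $\frac m2I$ with $m$ a median of the numbers $\|Y_k\|$. The law of these numbers does not change when $\Sigma$ is rotated. So no further processing of the output can recover a principal component.

The choice of norm is responsible. Suppose that $\Sigma$ is diagonal with $\lambda_i>\lambda_j$. If $aI$ were a Frobenius median of (1), its gradient equation would give
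$$\mathbb E\,\frac{Y_{ii}-Y_{jj}}{\|Y-aI\|_F}=0.$$
Exchanging rows $i$ and $j$ of $X$ reverses the sign of the integrand, and the arrangement with $Y_{ii}>Y_{jj}$ has the larger density. So the expectation is positive, and the Frobenius median is not scalar.

Theorem 3 does not say how large $N$ must be. If we give up the sharp constant, we can bound $N$ and also allow the arbitrary alterations considered in [1].

**Theorem 6.** *There are absolute constants $c,C>0$ with the following property. In the model (1), let $b\le cr$ and $N\ge Cd$. With probability at least $1-3e^{-N/8}$, every median of $Y_1,\dots,Y_N$ is scalar, and this remains true after the vectors in at most $cN$ blocks are replaced arbitrarily.*

*Proof.* Let $\operatorname{tr}\Sigma=1$ and write $Y_k=X_kX_k^T/b$. Put $\theta=10^{-4}$ and $n=\lceil\theta N\rceil$. We take $c$ small and $C$ large, and note that $r\ge1/c$. We claim that with the stated probability:

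1. $\sum_k|X_k^Te|^2\le4Nb/r$ for all unit vectors $e$.
2. Fewer than $n$ blocks have $\|X_k\|>2$.
3. For every orthogonal projection $P$ with $\operatorname{tr}(P\Sigma)\ge1/2$, fewer than $n$ blocks have both $\|X_k\|\le2$ and $s_{\min}(PX_k)<1/8$.

We use Gaussian concentration, together with the bounds $\mathbb E\|Z\|\le\sqrt j+\sqrt d$ and $\mathbb E\,s_{\min}(Z^T)\ge\sqrt j-\sqrt d$ for a standard Gaussian $d\times j$ matrix $Z$ [10]. Taking $j=Nb$ shows that statement 1 fails with probability at most $e^{-N/8}$. By (F3), $\mathbb E\|X_k\|\le3/2$, so statement 2 fails with probability at most $2^Ne^{-nr/8}\le e^{-N}$.

For statement 3, fix a $1/16$-net of the unit sphere of $\mathbb R^b$ with at most $33^b$ points. If the statement fails, then for some $P$ there are $n$ blocks and net points $s_k$ with $|PX_ks_k|\le1/4$. For a fixed choice of blocks and net points, the vectors $X_ks_k$ are the columns of $\Sigma^{1/2}Z$, where $Z$ is a standard Gaussian $d\times n$ matrix. The function
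$$\varphi(Z)=\min_{P:\ \operatorname{tr}(P\Sigma)\ge1/2}\|P\Sigma^{1/2}Z\|_F$$
is $r^{-1/2}$-Lipschitz and is at least $s_{\min}(Z^T)/\sqrt2$. When $n\ge16d$, its mean is therefore at least $\sqrt n/2$, and $\mathbb P(\varphi\le\sqrt n/4)\le e^{-nr/32}$. So statement 3 fails with probability at most $2^N33^{bn}e^{-nr/32}\le e^{-N}$. This proves the claim.

Now assume the three statements, and consider $\Phi$ for the altered data set. Let $D\succeq0$ be nonzero, with $De=0$ for a unit vector $e$. Choose an eigenvalue $\delta$ of $D$ such that the spectral projections $P=\mathbf 1\{D\le\delta\}$ and $P'=\mathbf 1\{D\ge\delta\}$ satisfy
$$\operatorname{tr}(P\Sigma)\ge\tfrac12,\qquad \operatorname{tr}(P'\Sigma)\ge\tfrac12.$$
Since $\operatorname{rank}P\ge r/2>b$, every block satisfies $\nu(D)\le\delta$.

Call a block *good* if it is unaltered, $\|X_k\|\le2$, and both $s_{\min}(PX_k)$ and $s_{\min}(P'X_k)$ are at least $1/8$. At most $4\theta N$ blocks are not good. For a good block,
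$$\langle Du,u\rangle\ge\delta|P'u|^2\ge\delta/256.$$
Let $t$ be the squared length of the projection of $e$ onto the range of $PX_k$. For a good block, $t\le64|X_k^Te|^2$. The remaining component of $e$ lies in $K$ and in the range of $P$, where $D\preceq\delta(I-ee^T)$. Normalizing that component gives $\nu(D)\le\delta t$ when $t<1$, and for $t=1$ we already have this bound. Adding over the blocks, we get
$$\frac12\Phi(D)\ge\delta\left(\frac{1/2-4\theta}{256}-\frac{256\,b}r-4\theta\right).$$
This is positive if $\delta>0$ and $c$ is small.

If $\delta=0$, then $\Phi(D)=\mathbb E_+\langle Du,u\rangle$. The law of $X_k$ is equivalent to the standard Gaussian law, so its top left singular vector lies in any given hyperplane with probability zero. Hence, almost surely, any $d$ of these vectors span $\mathbb R^d$. At least $d$ unaltered blocks have $\sigma>0$, so again $\Phi(D)>0$. Theorem 1(a) completes the proof. □

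## 6. References

1. Bruce, D. (2011). A multivariate median in Banach spaces and applications to robust PCA. REU report, advised by R. Vershynin.
2. Kraus, D., Panaretos, V. M. (2012). Dispersion operators and resistant second-order functional data analysis. *Biometrika* 99.
3. Cardot, H., Godichon-Baggioni, A. (2017). Fast estimation of the median covariation matrix with application to online robust principal components analysis. *TEST* 26. arXiv:1504.02852.
4. Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli* 21, 2308–2335.
5. Welk, M., Weickert, J., Becker, F., Schnörr, C., Feddern, C., Burgeth, B. (2007). Median and related local filters for tensor-valued images. *Signal Processing* 87, 291–308.
6. Koltchinskii, V., Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.
7. Virta, J., Radojicic, U., Voutilainen, M. (2025). New M-estimator of the leading principal component. arXiv:2510.02799.
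8. Dürre, A., Tyler, D. E., Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. arXiv:1512.02863.
9. Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* 50.
10. Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
11. Silverstein, J. W., Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis* 54.
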